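# Universal Approximation of Trajectories Using Three Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the usual universal approximation theorems for recurrent networks, the number of neurons grows with the complexity of the trajectory and with the required accuracy. We show that it need not grow at all. Every periodic waveform can be approximated in mean square by an exponentially stable limit cycle of three ordinary sigmoidal neurons, and two neurons are not enough. For uniform approximation in $d$ dimensions by logistic neurons with linear readout units, the minimal number of hidden neurons is exactly $\max(d,3)$. A single circuit serves for all trajectories: one weight selects the trajectory, and the speed of the circuit sets the accuracy.

## 1 INTRODUCTION: THE SIZE OF A TRAJECTORY GENERATOR

A pattern generator has to trace a prescribed curve again and again, with no external clock, and return to it after a small disturbance. Baldi and Hornik [3] proposed building such networks from simple oscillators. They proved that large enough banks of oscillators are universal, and estimated that a double figure eight can be produced with about twenty units. This raises the question of how many units a trajectory really needs. Here we answer it. In particular, three hidden and two visible units suffice for the double figure eight, and for every other closed curve in the plane, to any accuracy.

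We use the standard charging equations, without delays:

$$\frac{du_i}{dt}=-\frac{u_i}{\tau_i}+\sum_j w_{ij}\phi_j(u_j)+I_i,\qquad \tau_i>0. \tag{1}$$

We call $u_j$ the *potential* of unit $j$ and $\phi_j(u_j)$ its *activity*. A unit is either linear, $\phi_j(u)=u$, or sigmoidal, $\phi_j(u)=\sigma(g_ju+\theta_j)$ with gain $g_j>0$. Here $\sigma$ is any fixed smooth function with limits 0 and 1 whose derivative is positive, first strictly increasing and then strictly decreasing. The logistic function is an example, and gives the same networks as $\tanh$.

The output $v(t)$ is the vector of potentials of the $d$ visible units. A *readout* is a visible linear unit with no outgoing connections. A *stable cycle* is a periodic orbit whose nontrivial Floquet multipliers lie strictly inside the unit circle. It attracts nearby states exponentially and survives small changes of all the parameters. Given a target $f$ of period $T$, we look for a stable cycle of period $T$ along which $v$ is close to $f$.

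## 2 THREE WAYS OF STORING A TRAJECTORY

### 2.1 GROWING NETWORKS

The classical method is to add units. Funahashi and Nakamura [9] approximate a vector field by a hidden layer, and so obtain every continuous curve on a bounded time interval. Hanson and Raginsky [12] treat unbounded intervals for suitably stable systems. In [3], one oscillator is allotted to each piece of the curve, or to each term of an expansion. In all these results, the size of the network is unbounded as the target and the accuracy vary.

### 2.2 UNIVERSAL FORMULAS AND EQUATIONS

A second method keeps the size fixed and puts the information into the digits of a few parameters. Feed-forward networks can do this with specially chosen transfer functions [14, 17], but not with the logistic function [17]. Abadie, Hutter and Bölcskei [1] approximate static functions by iterating a discrete-time ReLU network with at most 5320 hidden units.

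The closest results concern universal differential equations. Following Boshernitzan [5], Bournez and Pouly [6] construct one polynomial system, of estimated dimension above three hundred, whose solutions approximate every continuous function on the whole line. Imitating its multiplications with sigmoids would give a large network of fixed size that is universal on bounded intervals, with no guarantee of periodicity or stability. A universal smooth equation of order three is also known [7], but its right-hand side is built for the purpose. In Eq. 1, by contrast, the nonlinearity is given and only finitely many numbers can be chosen.

### 2.3 ONE OSCILLATOR, RUNG REPEATEDLY

Simulations have long shown that three neurons can behave chaotically [4]. We need a circuit whose orbits can be prescribed, and we use

$$\begin{aligned}
\dot u&=-\alpha u/L+2X-Y-1-(1-\eta)U,\\
\dot x&=-x/L+1-2Y+LU,\\
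\dot y&=-y+2X-1-KU,
\end{aligned}\tag{2}$$

where $U=\sigma(-gu)$, $X=\sigma(gx)$, $Y=\sigma(gy)$ and $\eta=2/(\rho L)$. This is Eq. 1 for the potentials $-u,x,y$. The constant $\alpha>0$ is small, while $\rho$, $L$ and $g$ are large.

The pair $(x,y)$ is a damped oscillator ring. While it rings, it drains $u$. When $u$ reaches zero, it emits a pulse whose length measures the phase of the ring with great sensitivity. The pulse recharges $u$ to a new level, which is held for a long time, and then the ringing starts again. Thus a minute change in one level selects the next. The new level has a maximum as a function of the pulse length, and passing near this maximum erases the accumulated error. The weight $K$ sets the height of the maximum, and with it the whole sequence of levels that follows.

Several ingredients are borrowed. High-gain limits were used by Glass and Pasternack [11], and the coding of orbits by a contraction comes from the anti-integrable limit of Aubry and Abramovici [2]. Stable cycles near a fold go back to Gavrilov and Shilnikov [10] and Newhouse [16]. Messages were written into chaotic itineraries in [13]. The greedy rule in Section 3.4 is that of sigma-delta modulation (see [8]).

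## 3 UNIVERSAL APPROXIMATION AND MINIMAL SIZE

The first result covers the squared error normally used in trajectory learning.

**Theorem 1** *Let $1\le p<\infty$, let $f\in L^p[0,T]$ be real-valued, and let $\epsilon>0$. Some network of three sigmoidal units, one of them visible, has a stable cycle of period $T$ along which $\|v-f\|_p<\epsilon$. With two units in all, linear or sigmoidal, the statement is false.*

The output in Theorem 1 makes brief excursions away from the target. Readouts remove them, in any dimension.

**Theorem 2** *Let $f:\mathbb R\to\mathbb R^d$ be continuous with period $T$, and let $\epsilon>0$. Some network with $\max(d,3)$ hidden sigmoidal units and $d$ readouts has a stable cycle of period $T$ along which $\|v-f\|_\infty<\epsilon$. The statement is false*

*(a) with fewer than $d$ hidden units, even if the visible units may be sigmoidal and arbitrarily connected;*

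*(b) with fewer than three hidden units, if $\sigma$ is logistic and the visible units are readouts.*

Almost nothing in the network has to depend on the target.

**Theorem 3** *For each $d$ there are a network with $\max(d,3)$ hidden sigmoidal units and $d$ readouts, in which one weight $K$ is left free, and constants $K_*$ and $C$, with the following property. Let $f:\mathbb R\to\mathbb R^d$ be Lipschitz with period 1 and $|f|,|f'|\le1$, and let $P\ge C$. Then there is an interval of length at least $C^{-P}$, within distance $C/P$ of $K_*$, such that for each $K$ in it the network, with its hidden units sped up by a common factor of at most $CP$, has a stable cycle of period 1 with*

$$\|v-f\|_\infty\le C\,\frac{\log P}{P}.$$

Accuracy $\epsilon$ therefore takes $O(\epsilon^{-1}\log\epsilon^{-1})$ binary digits of $K$. The targets in Theorem 3 include $2^{c/\epsilon}$ zigzags at mutual distance above $2\epsilon$, so any description of them needs on the order of $1/\epsilon$ bits.

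For the proofs, we first compute the return map of Eq. 2. We then realize arbitrary itineraries by stable cycles, and choose the itinerary to fit $f$. The lower bounds come last.

### 3.1 THE RETURN MAP

Put

$$t_j=\log\Big(1+\frac1j\Big),\qquad a_k=3\sum_{i=1}^k t_{2i-1}-\sum_{i=1}^{k-1}t_{2i},\qquad A_k=2\sum_{i=1}^k t_{2i-1},\qquad c_k=1+\frac1{2k}.$$

Then $a_1=\log8$. The gaps $a_{k+1}-a_k=3t_{2k+1}-t_{2k}$ lie in $(0,1)$ and equal $1/k+O(k^{-2})$. Both $a_k$ and $A_k$ are $\log k+O(1)$. Define also

$$q_k(s,K)=\log\big(K-(K-c_k)e^{-s}\big),\qquad G_k(s,K)=(1+s)^{-\alpha}q_k(s,K). \tag{3}$$

A *lap* is a piece of orbit between consecutive visits to the section $\{x=1,\ y>0\}$. Fix $n\ge2$, $\alpha>0$, and compact intervals $S\subset(0,\infty)$ and $\mathcal K\subset(2,\infty)$. For $1\le k\le n$, *box $k$* is the part of the section given by

$$u=a_k-s/\rho,\qquad y=1+r/\rho^2,\qquad s\in S,\quad |r|\le1.$$

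Limits in the next lemma are taken as $g\to\infty$, then $L\to\infty$, then $\rho\to\infty$. They are uniform in $(s,r)$ and $K\in\mathcal K$.

**Lemma 1** *A lap starting in box $k$ ends at a point $u=F_k(s,r,K)$, $y=1+R_k(s,r,K)/\rho^2$, where $F_k\to G_k$ and $\rho R_k\to0$ in $C^1$. Along the lap,*

$$\frac{\text{duration}}{L}\to\log(1+s),\qquad \int U\,dt\to s,\qquad \int(1-X)\,dt\to A_k,$$

*while $\min u\to0$ and $\max u\to\max(a_k,q_k)$. Outside a vanishing fraction of the lap, $G_k-o(1)\le u\le q_k+o(1)$.*

*Proof.* First let $g=\infty$, so that $U,X,Y\in\{0,1\}$. The lap has four stages.

*Ringing.* While $U=0$, the equations depend smoothly on $1/L$, and we compute at $1/L=0$. Suppose that $y=1$ initially. Then $x$ falls to zero with $u$ and $y$ constant. After that, $(X,Y)$ runs cyclically through $(0,1),(0,0),(1,0),(1,1)$, where $\dot u$ equals $-2,-1,1,0$ respectively.

Suppose that the $j$-th half-turn starts at $x=0$, $|y|=1/j$. After time $t_j$ we have $y=0$ and $|x|=t_j<1$. After a further time $t_j$ we have $x=0$ and $|y|=1-e^{-t_j}=1/(j+1)$. By induction this describes every half-turn. Odd half-turns lower $u$ by $3t_j$ and even ones raise it by $t_j$. The successive maxima of the total drop are therefore $a_1<a_2<\cdots$.

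For large $\rho$, it follows that $u$ first vanishes just before the end of half-turn $2k-1$. There $X=Y=0$ and $u+x$ is constant. Write the state at that moment as $x=-\tilde s/\rho$, $y=1-\tilde c$. Allowing for the initial displacement $r/\rho^2$ of $y$, we have $\tilde s=s+O(1/\rho)$ and $\tilde c=c_k+O(1/\rho)$ in $C^1$.

*Pulse.* Now $U=1$. Until $x$ reaches zero, $\dot x=L+O(1)$ and $d(Lu)/dx=-2+O(1/L)$. This takes time $O(1/L)$ and leaves $Lu=-2\tilde s/\rho+O(1/L)$. Then $X=1$, and

$$\frac{d(Lu)}{dt}=\frac2\rho+O(1/L),\qquad \frac{d(x/L)}{dt}=1+O(1/L),\qquad \frac{d(1-y)}{dt}=K-(1-y).$$

In the limit $L\to\infty$, $u$ returns to zero after time $\tilde s$. At that moment $x/L=\tilde s$ and $1-y=e^{\tilde q}$, where $e^{\tilde q}=K-(K-\tilde c)e^{-\tilde s}>1$.

*Charge.* Now $(U,X,Y)=(0,1,0)$, so $\dot u=1+O(1/L)$ and $1-y$ decays at rate 1. In the limit, $y$ reaches zero after time $\tilde q$, with $u=\tilde q$ and $x/L=\tilde s$.

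*Hold.* Finally $(U,X,Y)=(0,1,1)$. The quantities $x+L$, $u$ and $1-y$ decay exponentially, at rates $1/L$, $\alpha/L$ and 1. Hence $x$ reaches 1 after time $L(\log(1+\tilde s)+o(1))$, with $u=(1+\tilde s)^{-\alpha}\tilde q+o(1)$. The final value of $1-y$ and its derivatives are exponentially small in $L$.

In the rescaled variables, each of the first three stages depends smoothly on $1/L$ up to $1/L=0$ and ends transversally. The last stage is explicit. All these limits therefore hold in $C^1$, which proves the assertions for $g=\infty$.

Now fix $\rho$ and $L$, and let $g$ be finite. Since $\sigma'$ is integrable and monotone in both tails, $z\sigma'(z)\to0$ as $|z|\to\infty$. So the vector field converges in $C^1$ away from the coordinate planes as $g\to\infty$.

The laps above cross these planes finitely often and one at a time. At each crossing, the velocity of the crossing coordinate $\xi$ has the same strict sign on both sides. For finite $g$, this velocity is a convex combination of its two one-sided values, up to a vanishing error. We may thus take $\xi$ as the independent variable on a fixed small interval around zero. The other two coordinates, the time and $K$ form a vector $\zeta$ obeying an equation $d\zeta/d\xi=\Psi_g(\xi,\zeta)$. Both $\Psi_g$ and $\partial_\zeta\Psi_g$ are bounded uniformly in $g$, and they converge uniformly in $\zeta$ for each $\xi\ne0$.

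Gronwall's inequality and dominated convergence, applied to this equation and its variational equation, give $C^1$ convergence of the passage across the plane. Composing the passages and using compactness, we get $C^1$ convergence of the return map and uniform convergence of the laps. The integrals converge by dominated convergence. ∎

### 3.2 STABLE CYCLES WITH A PRESCRIBED ITINERARY

Given $n$, we choose the other parameters as follows. Let $K_0$ solve $\max_sG_1(s,K_0)=a_n$. By Eq. 3 it exists, and $K_0\downarrow e^{a_n}$ as $\alpha\downarrow0$. For $\alpha=0$, $K=e^{a_n}$, $k\le n$ and $l<n$, the equation $G_k(s,K)=a_l$ has the simple positive root

$$\bar s_{kl}=\log\frac{e^{a_n}-c_k}{e^{a_n}-e^{a_l}}. \tag{4}$$

Take $\alpha$ so small that these continue to simple positive roots $s_{kl}(K)$ for $K$ near $K_0$.

Since $G_1(0,K)<a_n$ and $G_1\to0$ as $s\to\infty$, there is a compact interval $J\subset(0,\infty)$ containing a maximizer of $G_1(\cdot,K_0)$, with $G_1(\cdot,K_0)<a_n$ at both ends. Let $\mathcal K$ be an interval centered at $K_0$, so short that these two inequalities and the simple roots persist on it. Let $S$ contain $J$ and all the roots in its interior. The parameters $\rho,L,g$ are now taken large, in this order.

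By Lemma 1 and the implicit function theorem, for $s$ near $s_{kl}(K)$ the condition $F_k(s,r,K)=a_l-s'/\rho$ can be solved as

$$s=Q_{kl}(s',r,K),\qquad s'\in S,\quad |r|\le1,\quad K\in\mathcal K.$$

Moreover $Q_{kl}\to s_{kl}(K)$ in $C^1$.

A *word* is a cyclic sequence $\omega=(k_0,\dots,k_{m-1})$ with $k_0=1$, $k_1=n$, and all other letters in $\{1,\dots,n-1\}$. Given $(s_0,K)\in J\times\mathcal K$, consider the system

$$s_j=Q_{k_jk_{j+1}}(s_{j+1},r_j,K)\quad(1\le j<m),\qquad r_{j+1}=R_{k_j}(s_j,r_j,K)\quad(0\le j<m), \tag{5}$$

with indices modulo $m$. For large $\rho,L,g$, independent of the word, the right-hand sides map $S^{m-1}\times[-1,1]^m$ into itself and contract the maximum norm by a factor $1/2$. So Eq. 5 has a unique solution, smooth in $(s_0,K)$. Its first derivatives are bounded independently of the word and of $\rho,L,g$.

The laps starting at the points $(s_j,r_j)$ of the boxes $k_j$ join up, except perhaps after lap 0. They form a periodic orbit exactly when

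$$E_\omega(s_0,K):=F_1(s_0,r_0,K)-a_n+s_1/\rho=0.$$

By Lemma 1, $E_\omega\to G_1-a_n$ in $C^1$, uniformly in $\omega$. Since $\partial_KG_1>0$, we can fix $\rho,L,g$ and $c>0$ so that the boxes are disjoint and, for every word:

- $\partial_KE_\omega\ge c$ on $J\times\mathcal K$, and $E_\omega<0$ on $\partial J\times\mathcal K$;
- the function $K\mapsto\max_JE_\omega(\cdot,K)$ has a unique zero $K_\omega$, lying in the middle third of $\mathcal K$;
- the Jacobian determinant of each lap map $(s,r)\mapsto(\rho(a_l-F_k),R_k)$ has modulus at most $1/2$.

From now on, constants may depend on these parameters but never on the word. Differentiating Eq. 5 twice shows that the second derivatives of $E_\omega$ are bounded by such a constant.

**Lemma 2** *Let $\omega$ have sufficiently large length $m$. There is an interval of length at least $C^{-m}$, within distance $C2^{-m}$ of $K_\omega$, such that for each $K$ in it some solution of Eq. 5 gives a stable cycle of Eq. 2.*

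*Proof.* Let $s^\circ$ maximize $E_\omega(\cdot,K_\omega)$. The zero set of $E_\omega$ through $(s^\circ,K_\omega)$ is a graph $K=\kappa(s_0)\ge K_\omega$, with $\kappa'(s^\circ)=0$ and $|\kappa''|\le C_1$. Since $E_\omega<0$ on $\partial J\times\mathcal K$, the graph reaches the top of $\mathcal K$ on both sides of $s^\circ$. Each of its points gives a periodic orbit. Let $M$ be the product of the $2\times2$ Jacobians of its laps, so that $|\det M|\le1/2$.

Write periodicity as the $2m$ equations

$$s_{j+1}-\rho(a_{k_{j+1}}-F_{k_j})=0,\qquad r_{j+1}-R_{k_j}=0.$$

Their Jacobian in all the $(s_j,r_j)$ is block cyclic, with determinant $\pm\det(I-M)$. Delete the variable $s_0$ and the first equation for $j=0$, whose left side is $\rho E_\omega$. Up to nonzero row factors, what remains is the Jacobian of Eq. 5, which is the identity minus a contraction. This minor is therefore nonzero, and it is at most exponential in $m$ by Hadamard's inequality. The Schur complement formula and the relation $\partial_{s_0}E_\omega=-\kappa'\partial_KE_\omega$ now give

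$$\det(I-M)=\Delta\,\kappa',\qquad 0<|\Delta|\le C_2^m,$$

where $C_2\ge1$ and $\Delta$ is continuous along the graph.

Suppose that $\Delta>0$; the other case is symmetric. Put $\delta=(2C_2)^{-m}$, and move to the right from $s^\circ$ until $\kappa'$ first equals $\delta$. For large $m$ this must happen, because $\kappa$ has to rise by at least $|\mathcal K|/3$. Up to that point, $\kappa-K_\omega\le\delta|J|$. On the preceding interval of length $\delta/(2C_1)$ we have $\delta/2\le\kappa'\le\delta$. There $K$ sweeps a length of at least $\delta^2/(4C_1)$, and $0<\det(I-M)<1$.

The characteristic polynomial $\chi$ of $M$ then satisfies

$$\chi(1)>0,\qquad \chi(-1)=2+2\det M-\chi(1)>0,\qquad |\chi(0)|<1.$$

Both of its roots thus lie inside the unit circle. ∎

We also need to know that a lap depends only weakly on distant letters. Compare two solutions of Eq. 5, with weights $K$ and $K'$, at one position in each. Suppose that the letters agree within distance $i$ of these positions, and that the values of $s_0$ agree if position 0 is within that distance. Let $\delta_j$ be the largest difference of coordinates within distance $j$. Each equation involves only neighboring positions, so $\delta_j\le\frac12\delta_{j+1}+C|K-K'|$ for $j<i$. Hence

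$$\delta_0=O\big(2^{-i}+|K-K'|\big). \tag{6}$$

Call a word *$N$-framed* if it has the form $(1,n,1^N,\text{body},1^N)$, where $1^N$ stands for $N$ copies of the letter 1. By Eq. 6, the functions $E_\omega$ of any two $N$-framed words differ by $O(2^{-N})$, and so do the numbers $K_\omega$. These classes of words are nested. There is therefore a number $K_*$ such that Lemma 2 gives

$$K=K_*+O(2^{-N}) \tag{7}$$

for every $N$-framed word.

For $k<n$, the contraction $(s,r)\mapsto(Q_{kk}(s,r,K_*),R_k(s,r,K_*))$ has a fixed point. It gives a periodic orbit $\gamma_k$ consisting of one lap. Denote its period by $T_k$ and time averages along it by $\langle\cdot\rangle_k$. Eq. 6 applies equally to a comparison with $\gamma_k$. Summing it, we find that a run of $\ell$ letters $k$ in the body of a word satisfies

$$\int_{\text{run}}\psi\,dt=\ell\,T_k\langle\psi\rangle_k+O\big(1+\ell|K-K_*|\big) \tag{8}$$

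for every fixed locally Lipschitz function $\psi$ of the state. The case $\psi=1$ gives the duration of the run.

Finally, put $\bar s_k=\bar s_{kk}$ and $h_k=\log(1+\bar s_k)$. By taking $\alpha$ and $\mathcal K$ small enough above, and then $\rho,L,g$ large enough, Lemma 1 lets us arrange that

$$\max_{\gamma_k}u\approx a_k,\qquad \langle|u-a_k|^p\rangle_k\approx0,\qquad L\langle U\rangle_k\approx\frac{\bar s_k}{h_k},\qquad L\langle1-X\rangle_k\approx\frac{A_k}{h_k}, \tag{9}$$

for all $k<n$. The tolerance can be prescribed freely once $n$ and $p$ are given.

### 3.3 APPROXIMATION WITH THREE UNITS

We prove the positive part of Theorem 1. Changes of the time unit and increasing affine changes of a potential preserve the form of Eq. 1. We may therefore assume that $T=1$ and that $f$ is a step function. After a decreasing affine normalization, since the first potential is $-u$, it suffices to approximate a step function with values in $[0,1]$ by $u/a_n$.

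Choose $n$ with $4/a_n<\epsilon$. If the $i$-th step has length $d_i$ and height $f_i$, choose a letter $l_i<n$ with $|a_{l_i}-a_nf_i|\le3$. By Eq. 9, we can fix the circuit so that $\langle|u-a_k|^p\rangle_k\le1$ for all $k<n$.

Take the $N$-framed word whose body consists, in order, of runs of $\lfloor2^Nd_i/T_{l_i}\rfloor$ letters $l_i$. Lemma 2 provides a stable cycle. By Eqs. 7 and 8, its period is $2^N+O(N)$ and its $i$-th run lasts $2^Nd_i+O(1)$. Rescale time to make the period 1. The $i$-th run then occupies the $i$-th step up to a set of measure $O(N2^{-N})$, and the mean of $|u-a_{l_i}|^p$ over it is at most $1+o(1)$. Since $u$ is bounded independently of $N$,

$$\limsup_{N\to\infty}\|u/a_n-f\|_p\le4/a_n<\epsilon. \qquad ∎$$

### 3.4 UNIFORM APPROXIMATION WITH A FIXED CIRCUIT

We now prove Theorem 3. The positive part of Theorem 2 follows from it by smoothing the target and rescaling time and the readouts. Put $h=\max(d,3)$. The first task is to find $h+1$ orbits $\gamma_k$ on which the mean activities of $h$ hidden units are affinely independent.

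Let $b_k=e^{a_k}-c_k$. The sequences $A_k$, $b_k$, $a_kb_k$ and $b_k^2$ have the orders of growth $\log k$, $k$, $k\log k$ and $k^2$, so they are linearly independent. Fix four indices $k$ at which their determinant is nonzero, and let $k^\circ$ be the largest. By Eq. 4, as $n\to\infty$,

$$e^{a_n}h_k\to b_k,\qquad 2e^{2a_n}(\bar s_k-h_k)\to b_k^2.$$

Hence for some $n>k^\circ+h$ the four rows $(h_k,\bar s_k,A_k,a_kh_k)$ are independent. With a small enough tolerance in Eq. 9, so are the rows $(1,\langle U\rangle_k,\langle X\rangle_k,\langle u\rangle_k)$. Averaging the first line of Eq. 2 gives

$$(\alpha/L)\langle u\rangle_k=2\langle X\rangle_k-\langle Y\rangle_k-1-(1-\eta)\langle U\rangle_k.$$

The four rows $(1,\langle U\rangle_k,\langle X\rangle_k,\langle Y\rangle_k)$ are therefore independent too. This settles the case $h=3$.

If $h>3$, add units $z_1,\dots,z_{h-3}$ with the same time constant and the same inputs as $u$, feeding only the readouts. Each difference $z_j-u$ decays exponentially. Thus $z_j=u$ on periodic orbits, and stability is preserved. Give $z_j$ the activity $\sigma(g'(z_j-\vartheta_j))$, with $\vartheta_j$ midway between $a_{k^\circ+j-1}$ and $a_{k^\circ+j}$. By Eq. 9, as $g'\to\infty$ its mean on $\gamma_k$ tends to zero for $k<k^\circ+j$, and stays bounded away from zero for $k=k^\circ+j$. Adjoining the orbits $\gamma_{k^\circ+j}$ enlarges our matrix to an asymptotically block triangular one, which is invertible for large $g'$.

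We can now choose an affine function $\psi$ of the activities, with values in $\mathbb R^d$, such that the convex hull of the vectors $e_k=\langle\psi\rangle_k$ contains the ball of radius 4 about the origin. Let the readouts obey

$$\dot v=-v+\psi.$$

This completes the network. The readouts are stable linear filters, so they too preserve the stability of cycles.

Let $f$ be as in Theorem 3 and put $\tilde f=f+f'$, so that $|\tilde f|\le2$. It is enough to treat $P=2^N$. We build the body of an $N$-framed word one run at a time. For the current body, solve Eq. 5 with $K=K_*$ and a fixed $s_0\in J$, and lay the laps end to end. Define the discrepancy

$$D=\int_0^{t_e}\big(\psi(t)-\tilde f(t/P)\big)\,dt,$$

where $t_e$ is the time at which the body ends. For the empty body, $D=O(N)$.

Pick $k$ with $e_k\cdot D\le-4|D|$, and append $\ell$ letters $k$. By Eq. 6, the changes in the earlier laps have a bounded sum. By Eq. 8, $D$ therefore changes by

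$$D'-D=\ell\,T_k(e_k-\bar f)+O(1),\qquad |\bar f|\le2,$$

with an error bound independent of $\ell$. Fix $\ell$ large, once and for all. Then $(D'-D)\cdot D\le-|D|$ and $|D'-D|\le C$, whence

$$|D'|^2\le|D|^2-2|D|+C^2.$$

So $D$ remains $O(N)$. We stop when $t_e$ first exceeds $P$. The word then has length $m=O(P)$.

Take any of the stable cycles that Lemma 2 provides for this word. The assertions about $K$ follow from Lemma 2 and Eq. 7. Compare the laps of the cycle with those used to compute $D$ at any stage of the construction. By Eqs. 6 and 7, the differences sum to $O(1+m2^{-N})=O(1)$. The cycle thus has period $P'=P+O(N)$, and its discrepancy is $O(N)$ throughout one period. Speeding up the hidden units by the factor $P'$ gives period 1 and

$$\sup_{0\le t\le1}\Big|\int_0^t(\psi-\tilde f)\Big|=O(N/P).$$

The error $v-f$ is the periodic solution of $\frac{d}{dt}(v-f)=-(v-f)+\psi-\tilde f$. It is the convolution of $\psi-\tilde f$ with $e^{-t}\mathbf 1_{t\ge0}$, and one integration by parts bounds it by $O(N/P)$. ∎

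### 3.5 LOWER BOUNDS

None of the following arguments uses stability. We take $T=2\pi$.

*Two units.* Along a periodic orbit of two units, a nonconstant potential $v$ has just one maximum and one minimum per minimal period. This is known (compare [15]), and we recall the reason. The weight from the other unit to $v$ is nonzero, since otherwise $v$ would solve a scalar autonomous equation and be constant. Hence $(v,\dot v)$ are coordinates, in which the orbit is a regular simple closed curve. Its tangent $(\dot v,\ddot v)$ turns clockwise by $\pi$ between consecutive zeros of $\dot v$. The total turning of such a curve is $2\pi$, so there are exactly two zeros.

Now take $f(t)=\cos t+\cos2t$. If $v$ is constant or has period $2\pi/j$ with $j\ge2$, then $\int v\cos t\,dt=0$, and so $\|v-f\|_1\ge\pi$. Otherwise $\{v>-1/2\}$ is a connected subset of the circle. But $f$ takes the values $2,-1,0,-1$ at $0,\pi/2,\pi,3\pi/2$. So $|v-f|\ge1/4$ throughout at least one of four fixed small arcs around these points. The $L^1$ error, and hence every $L^p$ error, is bounded away from zero. This completes the proof of Theorem 1.

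*Fewer than $d$ hidden units.* Some unit vector $\lambda\in\mathbb R^d$ is orthogonal to every column of hidden-to-visible weights. Thus

$$\frac d{dt}(\lambda\cdot v)=\Phi(v)=\sum_{i=1}^d\Phi_i(v_i),$$

where $\Phi_i$ is an affine function plus a multiple of $\phi_i$. The derivative of $\Phi_i$ changes sign at most twice, so $\Phi_i$ is monotone on one of $[0,2]$, $[2,4]$, $[4,6]$. Consider the center of the product of these intervals. If $\Phi\ge0$ there, then $\Phi\ge0$ on the adjacent unit cube lying in the directions of increase. Otherwise $\Phi\le0$ on the opposite cube. In either case, there is a unit cube of the grid in $[0,6]^d$ inside which $\lambda\cdot v$ is monotone in time.

Let $f$ visit the centers of all $6^d$ cubes and, at each of them, move by $1/4$ and back along every coordinate axis. Some $|\lambda_i|$ is at least $1/\sqrt d$. If $\|v-f\|_\infty<1/(8\sqrt d)$, then $\lambda\cdot v$ both rises and falls inside every cube, a contradiction. This proves Theorem 2(a).

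*Two hidden units and readouts.* Let $\sigma$ be logistic. It suffices to consider one readout, $\tau\dot v=-v+\psi$, with $\psi$ affine in the two hidden activities. Take $f(t)=(2+\cos t)\cos11t$, and suppose that $\|v-f\|_\infty<1/2$.

Every period of the hidden state is a period of $v$. Since $f(0)=3$ and $|f|\le3/2$ on $[2\pi/3,4\pi/3]$, no period of $v$ lies in that interval. So the hidden orbit has minimal period $2\pi$, and is a Jordan curve in the plane of activities.

The output crosses the band $[-1/2,1/2]$ at least 22 times per period. Let $\beta$ be a regular value of $\psi(t)$ inside this band. During each upward crossing there is a time with $v>\beta$ and $\dot v>0$, and hence $\psi>\beta$. The reverse holds during each downward crossing. The curve therefore meets the line $\psi=\beta$ transversally in at least 22 points. By the Jordan curve theorem, the directions of these crossings alternate along the line. The normal component of the vector field thus changes sign at least 21 times on the line.

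The activity $a$ of a logistic unit satisfies

$$\dot a=a(1-a)\Big(\text{an affine function of the activities}-\frac1{\tau_i}\log\frac a{1-a}\Big),$$

and that of a linear unit has an affine derivative. Along the line, the normal component is consequently a cubic polynomial plus at most four terms of the form (quadratic) $\times\log$(affine). Its fourth derivative is a rational function vanishing at infinity, with denominator of degree at most 16. If this derivative is identically zero, the normal component is a cubic. If not, Rolle's theorem allows the normal component at most $15+4=19$ zeros. Both cases contradict the 21 sign changes, and Theorem 2(b) follows. ∎

## 4 CONCLUSION

The repertoire of a recurrent network changes abruptly between two and three neurons. Two neurons give only waves with a single peak, whereas three give, in mean square, every periodic waveform as an attractor. For uniform approximation, the number of units depends on the dimension of the trajectory and not on its complexity. Complexity is paid for in speed and precision. The gains in our circuit are very large, and the guaranteed tolerance on $K$ shrinks exponentially with the length of the itinerary. The case for modular architectures such as those of [3] must therefore rest on robustness and ease of learning, since representation does not require them. Theorem 3 also gives an extreme example of the bifurcations that hinder gradient descent: every neighborhood of one value of one weight contains stable approximations of all targets.

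Several questions remain. For $d\le2$, can feedback from the visible units reduce the number of hidden units needed for uniform approximation from three to two? Is there one value of $K$ at which approximations of all trajectories coexist as attractors, in the manner of [16]? How does the minimal size grow when the weights have limited precision, or when the units are noisy?
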